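# A short proof of strong convergence of a self-adaptive method for the split feasibility problem in smooth $p$-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suantai, Shehu, Cholamjiak and Iyiola proved that a Halpern-type method with self-adaptive step-size converges strongly for every consistent split feasibility problem whose domain space is $p$-uniformly convex and uniformly smooth and whose range space is reflexive, strictly convex and smooth. We give a short proof of this theorem under the same conditions on the parameters. A penalty inequality, which does not involve the iteration, reduces the convergence to a linear recursion. No preliminary bound on the iterates, no subsequences and no Maingé-type lemma are needed. The domain space only has to be smooth rather than uniformly smooth.

**Mathematics Subject Classification.** 47J25, 47H10, 90C25.

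**Keywords.** Split feasibility problem, strong convergence, self-adaptive method, penalty function, Banach space.

## 1. Introduction

Let $A:E\to F$ be a bounded linear operator between real Banach spaces, with adjoint $A^*$, and let $C\subset E$ and $Q\subset F$ be nonempty closed convex sets. The split feasibility problem (SFP), which goes back to Censor and Elfving [6], asks for a point of the closed convex set
$$\Omega=\{x\in C: Ax\in Q\}.$$

In Hilbert spaces, the basic method is Byrne's CQ-algorithm [5],
$$x_{n+1}=P_C\big(x_n-\mu_nA^*(I-P_Q)Ax_n\big),\quad n\ge1, \tag{1.1}$$
where $P_C$ and $P_Q$ are metric projections. Its admissible step-sizes depend on $\|A\|$. López et al. [12] removed this dependence by taking
$$\mu_n=\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2},\qquad f(x)=\tfrac12\|(I-P_Q)Ax\|^2. \tag{1.2}$$
They, and also Yao et al. [21], obtained strong convergence by adding an anchor point in the manner of Halpern [10].

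Schöpfer et al. [16] carried (1.1) over to Banach spaces by means of duality mappings and Bregman projections. Suantai et al. [18] then combined these ideas in the scheme (3.1) below. Their main result [18, Theorem 3.3] is its strong convergence when $E$ is $p$-uniformly convex and uniformly smooth, $F$ is reflexive, strictly convex and smooth, $\Omega\neq\emptyset$, and the parameters satisfy (3.2).

The proof in [18] first bounds the iterates and then distinguishes two cases, according to whether their Bregman distance to the expected limit is monotone. In each case it shows that certain residuals vanish, locates weak cluster points and estimates an upper limit. It relies on lemmas of Maingé [13] and Xu [20] on real sequences. Aoyama et al. [1, Theorem 4.1] use the same lemmas for a general scheme of this form, with $p=2$, in smooth and uniformly convex spaces. Shorter presentations are possible with the lemmas of Saejung and Yotkaew [15] or He and Yang [11], which package the two cases. The bound on the iterates and the analysis along subsequences must then still be supplied. The recent treatment of Halpern's iteration in $\mathbb R^n$ by Barros et al. [3] also rests on a lemma with a hypothesis on subsequences.

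In this work, we prove the theorem of [18] without these steps. Let $z$ be the Bregman projection of the anchor $u$ onto $\Omega$. In the one-step estimate we keep the term $D_p(z,u)-D_p(x_{n+1},u)$ in place of the usual linear term. Up to an arbitrary $\varepsilon>0$, it is bounded by a multiple of the infeasibility of $x_{n+1}$. Since it carries the vanishing weight $\alpha_n$, the descent produced by the same step eventually absorbs it.

The ingredients are classical. The three-point identity is due to Chen and Teboulle [7], and we use it as in the analysis of mirror descent [4]. Lemma 2.3 is a form of the convergence of the exterior penalty method [9]. Playing a secondary objective against a penalty of growing relative weight is familiar from hierarchical minimization [2, 17]. Our contribution is to combine these tools, through the estimate (3.6), into a direct proof for the scheme (3.1).

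## 2. Preliminaries and lemmas

Throughout, $1<q\le2\le p<\infty$ and $\frac1p+\frac1q=1$, so that $(p-1)q=p$. The space $E$ is smooth and $p$-uniformly convex, the latter meaning that its modulus of convexity is at least a positive multiple of $\epsilon^p$. The space $F$ is reflexive, strictly convex and smooth.

We use the following standard facts (see [8]). On a smooth space $X$, the Gâteaux derivative of $\frac1p\|\cdot\|^p$ is the duality mapping $J_X^p$, which satisfies
$$\langle x,J_X^px\rangle=\|x\|^p,\qquad \|J_X^px\|=\|x\|^{p-1}.$$
The space $E$ is reflexive and strictly convex, and $J:=J_E^p$ is a bijection with inverse $J_{E^*}^q$.

The step-size condition involves the constant $C_q>0$ in Xu's inequality [19] for the $q$-uniformly smooth space $E^*$:
$$\|Jx-\eta\|^q\le\|x\|^p-q\langle x,\eta\rangle+C_q\|\eta\|^q,\quad x\in E,\ \eta\in E^*. \tag{2.1}$$
For us, as in [18, (3.6)], $C_q$ is any constant for which (2.1) holds. In a Hilbert space one can take $C_2=1$.

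The Bregman distance is
$$D_p(y,x)=\tfrac1p\|y\|^p+\tfrac1q\|x\|^p-\langle y,Jx\rangle .$$
Expanding the definition gives the three-point identity
$$\langle w-y,Jy-Jx\rangle=D_p(w,x)-D_p(w,y)-D_p(y,x). \tag{2.2}$$
The function $D_p(\cdot,x)$ is continuous, strictly convex and coercive. It therefore has a unique minimizer on $C$, the Bregman projection $\Pi_Cx$. Its derivative at $y$ is $Jy-Jx$, so the first-order condition for this minimum is
$$\langle w-\Pi_Cx,\ J\Pi_Cx-Jx\rangle\ge0,\quad w\in C. \tag{2.3}$$

Finally, put
$$d(x)=\|(I-P_Q)Ax\|=\operatorname{dist}(Ax,Q),\qquad f(x)=\tfrac1p\,d(x)^p.$$
Both functions are convex, $d$ is $\|A\|$-Lipschitz, and $\Omega=\{x\in C:f(x)=0\}$.

The first two lemmas are known. We include their proofs for completeness.

**Lemma 2.1.** *For all $x,y\in E$, we have $D_p(y,x)\ge\frac1pC_q^{1-p}\|y-x\|^p$.*

*Proof.* Young's inequality gives $\frac1p\|y\|^p\ge\langle y,Jx-\eta\rangle-\frac1q\|Jx-\eta\|^q$ for every $\eta\in E^*$. By (2.1), it follows that
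$$D_p(y,x)\ge\langle x-y,\eta\rangle-\tfrac{C_q}{q}\|\eta\|^q.$$
Take $\eta=C_q^{1-p}J(x-y)$. $\square$

**Lemma 2.2.** *The function $f$ has the Gâteaux derivative $\nabla f(x)=A^*J_F^p(I-P_Q)Ax$. For $x\in E$ and $z\in\Omega$,*
$$\|\nabla f(x)\|\le\|A\|\,d(x)^{p-1},\qquad\langle x-z,\nabla f(x)\rangle\ge pf(x). \tag{2.4}$$

*Proof.* The differentiable function $y\mapsto\frac1p\|Ay-P_QAx\|^p$ lies above the convex function $f$ and touches it at $x$. Hence $f$ is differentiable at $x$ with the same derivative. This gives the formula and the first inequality. Since $d$ is convex and $d(z)=0$, we have $f(x+t(z-x))\le(1-t)^pf(x)$ for $t\in[0,1]$. Differentiating at $t=0$ gives the second inequality. $\square$

The next lemma contains the only compactness argument of the convergence proof.

**Lemma 2.3.** *Let $\Omega\ne\emptyset$, $u\in E$ and $z=\Pi_\Omega u$. For every $\varepsilon>0$ there is $M\ge0$ such that*
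$$D_p(z,u)-D_p(x,u)\le\varepsilon+Mf(x),\quad x\in C. \tag{2.5}$$

*Proof.* Outside the set $S=\{x\in C:D_p(x,u)\le D_p(z,u)-\varepsilon\}$, any $M\ge0$ will do, so we may assume that $S\neq\emptyset$. This set is closed, convex and bounded, hence weakly compact. The continuous convex function $f$ is weakly lower semicontinuous, so it attains a minimum $m$ on $S$. By the definition of $z$, the set $S$ does not meet $\Omega$, and thus $m>0$. Take $M=D_p(z,u)/m$. $\square$

## 3. Main results

The following statement contains [18, Theorem 3.3], where $E$ is moreover assumed to be uniformly smooth. We make two conventions explicit: the weights $\alpha_n$ lie in $[0,1]$, and the gradient step is zero when the gradient vanishes.

**Theorem 3.1.** *Let $E$ be a smooth, $p$-uniformly convex Banach space, with $C_q$ as in (2.1), and let $F$ be a reflexive, strictly convex and smooth Banach space. Let $C\subset E$ and $Q\subset F$ be nonempty closed convex sets, and let $A:E\to F$ be a bounded linear operator with $\Omega=C\cap A^{-1}(Q)\ne\emptyset$. Put $f(x)=\frac1p\|(I-P_Q)Ax\|^p$. Given $u,x_1\in E$, define*
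$$x_{n+1}=\Pi_CJ_{E^*}^q\big[\alpha_nJu+(1-\alpha_n)(Jx_n-g_n)\big],\qquad g_n=\rho_n\frac{f^{p-1}(x_n)}{\|\nabla f(x_n)\|^p}\nabla f(x_n), \tag{3.1}$$
*with $g_n=0$ if $\nabla f(x_n)=0$. If $\{\alpha_n\}\subset[0,1]$ and $\{\rho_n\}\subset(0,\infty)$ satisfy*
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\inf_n\rho_n\big(pq-C_q\rho_n^{q-1}\big)>0, \tag{3.2}$$
*then $x_n\to\Pi_\Omega u$ in norm.*

*Proof.* Set
$$z=\Pi_\Omega u,\qquad s_n=D_p(z,x_n),\qquad r_n=D_p(x_{n+1},x_n)+\langle x_{n+1}-z,g_n\rangle.$$
By (2.3), and then (2.2) applied to each of the two terms,
$$\begin{aligned}
0&\le\alpha_n\langle z-x_{n+1},Jx_{n+1}-Ju\rangle+(1-\alpha_n)\langle z-x_{n+1},Jx_{n+1}-Jx_n+g_n\rangle\\
&=\alpha_n\big[D_p(z,u)-s_{n+1}-D_p(x_{n+1},u)\big]+(1-\alpha_n)\big[s_n-s_{n+1}-r_n\big].
\end{aligned}$$
That is,
$$s_{n+1}\le(1-\alpha_n)(s_n-r_n)+\alpha_n\big[D_p(z,u)-D_p(x_{n+1},u)\big]. \tag{3.3}$$

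We next show that $r_n$ controls $f(x_{n+1})$. Let $a_n=\|x_{n+1}-x_n\|$ and $\theta_n=f(x_n)/\|\nabla f(x_n)\|$. If $\nabla f(x_n)=0$, then $f(x_n)=0$ by (2.4), and we put $\theta_n=0$. From (3.1) and (2.4),
$$\|g_n\|=\rho_n\theta_n^{p-1},\qquad\langle x_n-z,g_n\rangle\ge p\rho_n\theta_n^p,\qquad d(x_n)\le p\|A\|\theta_n. \tag{3.4}$$
By (3.2) the sequence $\{\rho_n\}$ is bounded, so the infimum in (3.2) remains positive when $C_q$ is replaced by a slightly larger number $K$. Lemma 2.1, (3.4) and Young's inequality $ab\le\frac1pK^{1-p}a^p+\frac1qKb^q$ now give
$$\begin{aligned}
r_n&\ge\tfrac1pC_q^{1-p}a_n^p-a_n\rho_n\theta_n^{p-1}+p\rho_n\theta_n^p\\
&\ge\tfrac1p\big(C_q^{1-p}-K^{1-p}\big)a_n^p+\tfrac1q\rho_n\big(pq-K\rho_n^{q-1}\big)\theta_n^p\\
&\ge c\max\{a_n,\theta_n\}^p,
\end{aligned} \tag{3.5}$$
where $c>0$ does not depend on $n$. On the other hand, by (3.4),
$$d(x_{n+1})\le d(x_n)+\|A\|a_n\le(p+1)\|A\|\max\{a_n,\theta_n\}.$$
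Thus, with $L=(p+1)^p\|A\|^p/(pc)$,
$$r_n\ge0\quad\text{and}\quad f(x_{n+1})\le Lr_n. \tag{3.6}$$

Now fix $\varepsilon>0$ and take $M$ from Lemma 2.3. Since $x_{n+1}\in C$, we may insert (2.5) and (3.6) into (3.3), which yields
$$s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)-\big(1-\alpha_n-\alpha_nML\big)r_n.$$
As $\alpha_n\to0$, there is $N$ such that $1-\alpha_n-\alpha_nML\ge0$ for all $n\ge N$. Dropping the last term and iterating, we get
$$s_{n+1}-\varepsilon\le s_N\prod_{k=N}^n(1-\alpha_k),\quad n\ge N.$$
The product tends to $0$ because $\sum\alpha_k=\infty$. Hence $\limsup_n s_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $s_n\to0$, and Lemma 2.1 gives $x_n\to z$. $\square$

**Remark 3.2.** The $p$-uniform convexity of $E$ was used only through reflexivity, strict convexity and (2.1). No continuity property of $J$ or $J_{E^*}^q$ was used, because the proof never has to compare $x_n$ with the point obtained before projecting onto $C$.

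Taking $p=q=2$ and $C_2=1$, we recover the Hilbert space result recorded in [18, Theorem 3.4].

**Corollary 3.3** (Yao et al. [21]). *In the setting of Theorem 3.1, let $E$ and $F$ be Hilbert spaces and $p=2$. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf_n\rho_n(4-\rho_n)>0$, then the sequence*
$$x_{n+1}=P_C\Big[\alpha_nu+(1-\alpha_n)\Big(x_n-\rho_n\frac{f(x_n)}{\|\nabla f(x_n)\|^2}\nabla f(x_n)\Big)\Big]$$
*converges in norm to $P_\Omega u$.*

## 4. Applications

As in [18], we close with Moudafi's split equality problem [14]. Let $E_1$ and $E_2$ be smooth, $p$-uniformly convex Banach spaces with duality mappings $J_1$ and $J_2$, and let $C_q$ satisfy (2.1) in both. Let $F$ be as before. For $i=1,2$, let $C_i\subset E_i$ be nonempty, closed and convex, and let $A_i:E_i\to F$ be bounded and linear. The problem is to find a point of
$$\Gamma=\{(x,y)\in C_1\times C_2:A_1x=A_2y\}.$$
We keep the self-adaptive step-size here, so the scheme below differs from that of [18, Theorem 4.3].

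**Theorem 4.1.** *Suppose that $\Gamma\ne\emptyset$ and that $\{\alpha_n\}\subset[0,1]$ and $\{\rho_n\}\subset(0,\infty)$ satisfy (3.2). Given $u,x_1\in E_1$ and $v,y_1\in E_2$, define*
$$\begin{aligned}
x_{n+1}&=\Pi_{C_1}J_1^{-1}\big[\alpha_nJ_1u+(1-\alpha_n)(J_1x_n-\mu_nA_1^*j_n)\big],\\
y_{n+1}&=\Pi_{C_2}J_2^{-1}\big[\alpha_nJ_2v+(1-\alpha_n)(J_2y_n+\mu_nA_2^*j_n)\big],
\end{aligned}$$
*where $j_n=J_F^p(A_1x_n-A_2y_n)$ and*
$$\mu_n=\rho_n\left(\frac{\|A_1x_n-A_2y_n\|^p}{p\,(\|A_1^*j_n\|^q+\|A_2^*j_n\|^q)}\right)^{p-1},$$
*with $\mu_n=0$ if the denominator vanishes. Then $(x_n,y_n)$ converges in norm to the minimizer of $D_p(x,u)+D_p(y,v)$ over $\Gamma$.*

*Proof.* Give $E=E_1\times E_2$ the norm $(\|x\|^p+\|y\|^p)^{1/p}$. This space is reflexive, strictly convex and smooth, and its dual norm is $(\|\xi\|^q+\|\eta\|^q)^{1/q}$. The mappings $J$ and $\Pi_{C_1\times C_2}$ act coordinatewise, and $D_p$ is the sum of the two Bregman distances. Adding the inequalities (2.1) for $E_1$ and $E_2$ gives (2.1) for $E$. With $C=C_1\times C_2$, $A(x,y)=A_1x-A_2y$ and $Q=\{0\}$, we have $\Omega=\Gamma$ and $\nabla f(x_n,y_n)=(A_1^*j_n,-A_2^*j_n)$. The scheme is therefore (3.1), and the conclusion follows from Theorem 3.1 and Remark 3.2. $\square$
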